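# Sharp Beam Counts for Almost-Sure Sparse Channel Recovery From DTFT Beam Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform linear array with $N$ antennas observes one snapshot of an $L$-path channel through $K$ distinct Discrete-Time Fourier Transform (DTFT) beams. Kapetanović proved that, without noise and for $N\ge 2L$, any $3L$ beams recover the angles of arrival (AoAs) with probability 1. In the same noiseless setting with known $L$, we show that $N\ge\lceil 3L/2\rceil$ antennas and any $2L$ beams suffice for even $L$, and any $2L+1$ beams for odd $L$. The AoAs are read from the eigenvalues of one $L\times L$ matrix pencil. With DFT beams, the same pencil needs only $\lceil 3L/2\rceil$ measurements.

The count for arbitrary beams is optimal among algebraic procedures whose size is independent of $N$. For almost every smaller beam set with $2\le K<N$, every polynomial equation that yields an AoA from the samples has degree at least $N/(K-1)$. We also decide, for every $N$, $L$ and beam set, whether almost every channel is uniquely determined. For $K<N$ beams that do not lie on one shifted DFT grid, this holds exactly when $K\ge\max\{3,\lfloor 3L/2\rfloor+1\}$.

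**Index Terms:** Sparse channel estimation, angle of arrival estimation, analog beams, DFT beams, matrix pencil, identifiability.

## I. INTRODUCTION

A millimeter wave receiver usually has many antennas and few RF chains. It learns the channel by steering a beam in several directions and recording one complex number per direction. Each beam costs training time. Since the channel consists of a small number $L$ of paths, one would like both the number of beams and the work of extracting the AoAs to depend on $L$ alone, and not on the number $N$ of antennas in the uniform linear array (ULA).

Kapetanović [1] achieved this by rational interpolation. For $N\ge2L$, a linear system followed by root finding recovers the AoAs with probability 1 from any $3L$ DTFT beams [1, Th. 4], or from $2L$ DFT beams [1, Cor. 1]. Related rational methods for Fourier coefficients appear in [2]. We are not aware of a constructive single-snapshot guarantee below $3L$ that holds for every beam set.

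Other results concern neighboring models. When all antennas are observed, forward-backward smoothing resolves $L$ coherent paths with about $3L/2$ antennas [3], in line with the uniqueness bound of [4]. Beamspace ESPRIT [5]–[7] restores shift invariance after beamforming, but it needs an $L$-dimensional signal subspace, normally obtained from several snapshots or subcarriers. Recent work treats one path under general linear compression [8], and identification of $d$-dimensional analytic models from $2d+1$ random measurements [9].

This paper replaces $3L$ by $L+2\lceil L/2\rceil$ for every beam set (Theorem 1). It proves that algebraic procedures of size independent of $N$ cannot do better on typical beam sets (Theorem 2 and Corollary 1). It then finds the exact condition for almost-sure uniqueness when computation is unrestricted (Theorem 3). For typical beams and large $N$, uniqueness therefore begins near $3L/2$ beams, while algebraic recovery at a cost independent of $N$ begins near $2L$.

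Section II gives the model and relates our tools to earlier ones. Section III rewrites the samples in terms of polynomials. Section IV constructs the pencil and proves its optimality, and Section V treats uniqueness. Sections VI and VII present the algorithm and an example, and Section VIII concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

We use the model of [1]. A *channel* is a pair $(\boldsymbol\theta,\mathbf g)\in[-1,1)^L\times\mathbb C^L$ of normalized AoAs and gains. Angles are understood modulo 2. For fixed distinct beam angles $\phi_1,\dots,\phi_K$, put $z_k=e^{i\pi\phi_k}$ and $x_j=e^{i\pi\theta_j}$. The noiseless samples are

$$
s_k=\sum_{j=1}^L g_j\sum_{n=0}^{N-1}(z_k/x_j)^n,\qquad 1\le k\le K. \tag{1}
$$

The beams are called *DFT beams* if all $z_k^N$ are equal. This includes shifted grids and nonadjacent beams. Throughout,

$$r=\lceil L/2\rceil .$$

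"Almost every" refers to Lebesgue measure. Such statements hold with probability 1 for every channel distribution with a joint density, including the one simulated in [1]. A channel is *identifiable* if every channel with the same samples is a reordering of it. Competing channels may have zero gains or repeated angles.

The samples are values of a polynomial of degree less than $N$. If $K\ge N$, interpolation makes them equivalent to the samples of $N$ DFT beams. We always make this replacement, so in all proofs $K\le N$, and $K=N$ only for DFT beams.

### B. Problem Formulation

We address three questions.

1. How many arbitrary beams allow recovery by linear algebra?
2. Can a procedure whose size is independent of $N$ use fewer?
3. Which beam sets make almost every channel identifiable?

As in [1], a null set of channels is excluded. Recovering *every* channel would require $\min\{N,K\}\ge2L$, because otherwise any $2L$ response vectors are dependent.

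### C. Application of Earlier Methods

Our pencil combines two known ideas. One is the removal of two boundary vectors in beamspace ESPRIT [5], which we iterate $r$ times. The other is forward-backward smoothing [3]. For DFT beams, the resulting count is the classical forward-backward count.

The uniqueness theorem of [4] assumes that any $K$ response vectors are independent. This fails for every $K<N$, since a single beam has $N-1$ nulls.

Uniqueness is also related to secant varieties of curves. The numerical hypothesis of [10, Th. 3.3] corresponds here to $K\ge2L+1$. The criterion of [11] needs room for one more path, which corresponds to $2K\ge3L+3$. The sufficiency part of Theorem 3 is thus close to general theory, and its proof uses the tangency method of [12]. What Theorem 3 adds is the exact boundary for every beam set, with real angles. See [13] for related differences between real and complex uniqueness.

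## III. POLYNOMIAL INTERPRETATION

Let $\mathbf D(x)$ be the column vector with entries

$$
D_k(x)=\sum_{n=0}^{N-1}z_k^nx^{N-1-n}=\frac{x^N-z_k^N}{x-z_k}.
$$

These polynomials are linearly independent, because their coefficients form a Vandermonde matrix and $K\le N$. Define the backward samples $\tilde s_k=z_k^{N-1}\overline{s_k}$. With $b_j=g_jx_j^{1-N}$ and $\tilde b_j=\overline{g_j}$, equation (1) gives

$$
\mathbf s=\sum_j b_j\mathbf D(x_j),\qquad \tilde{\mathbf s}=\sum_j\tilde b_j\mathbf D(x_j). \tag{2}
$$

The next lemma lets us treat $x_j,b_j,\tilde b_j$ as independent complex variables.

**Lemma 1.** *A nonzero polynomial in $(\mathbf x,\mathbf b,\tilde{\mathbf b})\in\mathbb C^{3L}$ is nonzero at almost every channel.*

*Proof.* After substitution, it is a combination of monomials $\mathbf g^\alpha\overline{\mathbf g}^{\,\beta}$ whose coefficients are Laurent polynomials in $\mathbf x$, not all zero. These monomials are independent functions on $\mathbb C^L$, and a nonzero Laurent polynomial cannot vanish on the whole torus. We obtain a nonzero real-analytic function of the channel, whose zero set is null. ∎

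Put $\boldsymbol\Lambda=\operatorname{diag}(z_1,\dots,z_K)$, $\mathbf u_1=(1,\dots,1)^T$ and $\mathbf u_2=(z_1^N,\dots,z_K^N)^T$. Then

$$
(x\mathbf I-\boldsymbol\Lambda)\mathbf D(x)=x^N\mathbf u_1-\mathbf u_2. \tag{3}
$$

Define

$$
\mathbf Z=[\mathbf u_1,\mathbf u_2,\boldsymbol\Lambda\mathbf u_1,\boldsymbol\Lambda\mathbf u_2,\dots,\boldsymbol\Lambda^{r-1}\mathbf u_1,\boldsymbol\Lambda^{r-1}\mathbf u_2],
\qquad q=K-\operatorname{rank}\mathbf Z. \tag{4}
$$

Always $q\ge K-2r$. For DFT beams, $\mathbf u_2$ is a multiple of $\mathbf u_1$, so $q\ge K-r$.

If a row vector $\mathbf c$ satisfies $\mathbf c\mathbf Z=0$, multiplying (3) by $\mathbf c,\mathbf c\boldsymbol\Lambda,\dots,\mathbf c\boldsymbol\Lambda^{r-1}$ gives

$$
\mathbf c\boldsymbol\Lambda^m\mathbf D(x)=x^m\,\mathbf c\mathbf D(x),\qquad 0\le m\le r. \tag{5}
$$

Finally, write $\mathbf v_m(x)=(1,x,\dots,x^{m-1})^T$. We will use the fact that the $m+m'$ vectors

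$$
\begin{bmatrix}\alpha_j\mathbf v_m(x_j)\\ \alpha_j'\mathbf v_{m'}(x_j)\end{bmatrix},\qquad 1\le j\le m+m', \tag{6}
$$

are independent for generic parameters. To see this, take distinct $x_j$, with $(\alpha_j,\alpha_j')=(1,0)$ for $m$ indices and $(0,1)$ for the others. By rescaling the vectors, generic independence also holds with all $\alpha_j=1$.

## IV. CONNECTION WITH MATRIX PENCILS

### A. Recovery from one pencil

Suppose $q\ge L$. Choose an $L\times K$ matrix $\mathbf C$ of rank $L$ with $\mathbf C\mathbf Z=0$, and form

$$
\mathbf S=[\mathbf s,\boldsymbol\Lambda\mathbf s,\dots,\boldsymbol\Lambda^{r-1}\mathbf s,\ \tilde{\mathbf s},\dots,\boldsymbol\Lambda^{L-r-1}\tilde{\mathbf s}],\qquad
\mathbf H_0=\mathbf C\mathbf S,\quad \mathbf H_1=\mathbf C\boldsymbol\Lambda\mathbf S. \tag{7}
$$

For $L=1$ there are no backward columns.

**Theorem 1.** *Assume $q\ge L$. For almost every channel, $\mathbf H_0$ is invertible. Whenever it is invertible, the channel is identifiable and*

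$$
\det(x\mathbf H_0-\mathbf H_1)=\det\mathbf H_0\prod_{j=1}^L(x-e^{i\pi\theta_j}). \tag{8}
$$

*In particular, if $N\ge\lceil3L/2\rceil$, this recovers almost every channel from any $K\ge L+2\lceil L/2\rceil$ distinct DTFT beams, and from any $K\ge\lceil3L/2\rceil$ distinct DFT beams.*

*Proof.* Let $\mathbf E=\mathbf C[\mathbf D(x_1),\dots,\mathbf D(x_L)]$ and $\mathbf X=\operatorname{diag}(x_j)$. Let $\mathbf G$ have $j$th row $[b_j\mathbf v_r(x_j)^T,\ \tilde b_j\mathbf v_{L-r}(x_j)^T]$. By (2) and (5),

$$
\mathbf H_0=\mathbf E\mathbf G,\qquad \mathbf H_1=\mathbf E\mathbf X\mathbf G,
$$

which proves (8).

The entries of $\mathbf C\mathbf D(x)$ are $L$ independent polynomials, so $\det\mathbf E$ is a nonzero polynomial. By (6), so is $\det\mathbf G$. Lemma 1 shows that $\mathbf H_0$ is invertible almost everywhere.

Suppose $\mathbf H_0$ is invertible. Any channel with the same samples has the same pencil, and hence the same AoAs by (8). Its gains are then fixed by $\mathbf C\mathbf s=\mathbf E\mathbf b$.

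The stated counts follow from the bounds on $q$ after (4). If $K\ge N$, the replacement in Section II-A gives $q\ge N-r\ge L$. ∎

### B. A normal form for the beam set

The converse rests on splitting the $K$ measurements into two shift-invariant groups. The construction is Luenberger's canonical form from control theory [14].

**Lemma 2.** *There are integers $n_1\ge1$, $n_2\ge0$ with $n_1+n_2=K$, and row vectors $\mathbf c_1,\mathbf c_2$, such that the rows $\mathbf c_a\boldsymbol\Lambda^m$, $a\in\{1,2\}$, $0\le m<n_a$, form a basis and*

$$
\mathbf c_a\boldsymbol\Lambda^m[\mathbf u_1,\mathbf u_2]=0,\qquad 0\le m\le n_a-2. \tag{9}
$$

*Moreover, $n_2=0$ exactly for DFT beams, and*

$$
q\ge\max\{n_1-r,0\}+\max\{n_2-r,0\}. \tag{10}
$$

*Proof.* Scan $\mathbf u_1,\mathbf u_2,\boldsymbol\Lambda\mathbf u_1,\boldsymbol\Lambda\mathbf u_2,\dots$, keeping each vector that is not a combination of its predecessors. If $\boldsymbol\Lambda^m\mathbf u_a$ is discarded, so is $\boldsymbol\Lambda^{m+1}\mathbf u_a$. The kept vectors therefore have the form $\boldsymbol\Lambda^m\mathbf u_a$, $m<n_a$. They are a basis, since the $\boldsymbol\Lambda^m\mathbf u_1$ span $\mathbb C^K$. Also, $\mathbf u_2$ is discarded exactly for DFT beams.

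For $n_a\ge1$, let $\mathbf c_a$ be the dual basis row belonging to $\boldsymbol\Lambda^{n_a-1}\mathbf u_a$. It annihilates every predecessor of that vector. This gives (9), and shows that $\mathbf c_a\boldsymbol\Lambda^{n_a-1}[\mathbf u_1,\mathbf u_2]$ has the form $(1,*)$ for $a=1$ and equals $(0,1)$ for $a=2$.

Suppose the rows $\mathbf c_a\boldsymbol\Lambda^m$ satisfy a nontrivial relation. Let $\ell$ be the least value of $n_a-1-m$ among its terms. Multiplication by $\boldsymbol\Lambda^\ell[\mathbf u_1,\mathbf u_2]$ leaves a nontrivial relation among $(1,*)$ and $(0,1)$, which is impossible.

Finally, (9) gives $\mathbf c_a\boldsymbol\Lambda^m\mathbf Z=0$ for $m<n_a-r$, proving (10). ∎

### C. Optimality of the beam count

Call a polynomial $P$ in $2K+1$ variables an *AoA equation* if, on a set of channels of positive measure, the polynomial $x\mapsto P(\mathbf s,\tilde{\mathbf s},x)$ is nonzero and vanishes at some $x_j$. Its coefficients may depend arbitrarily on $N$, $L$ and the beams. Thus it need only give a finite list of candidates for one AoA, with positive probability.

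When $q\ge L$, (8) gives an AoA equation of total degree at most $2L$, whatever the value of $N$.

**Theorem 2.** *Let $2\le K<N$. If $q<L$, every AoA equation has total degree at least $N/(K-1)$. The condition $q<L$ holds for almost every set of $K<L+2\lceil L/2\rceil$ beams.*

*Proof.* For the last assertion, note that the columns of $\mathbf Z$ evaluate at least $\min\{K,2r\}$ distinct monomials at the $z_k$. Its rank is therefore $\min\{K,2r\}$ for almost every beam set, and $q=\max\{K-2r,0\}<L$.

Now suppose $q<L$ and that $P$ is an AoA equation of degree $\delta$ with $\delta(K-1)<N$. We show that $P$ remains valid when each $x_j^N$ is replaced by a free variable, and that the resulting model has too many unknowns.

*Step 1: Freeing $x_j^N$.* By Lemma 1, after relabeling the paths,

$$
P\Big(\sum_j b_j\mathbf D(x_j),\ \sum_j\tilde b_j\mathbf D(x_j),\ x_1\Big)=0 \tag{11}
$$

is a polynomial identity. Write $P=\sum_mP_m(\mathbf s,\tilde{\mathbf s})x^m$. At least one $P_m$ remains a nonzero polynomial after substituting (2).

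Let $\Omega(x)=\prod_k(x-z_k)$, and let $\mathbf e(x,y)$ have entries

$$
e_k(x,y)=(y-z_k^N)\prod_{l\ne k}(x-z_l).
$$

Then $\mathbf e(x,x^N)=\Omega(x)\mathbf D(x)$. With new variables $y_j$, set

$$
\mathbf s^\circ=\sum_jb_j\mathbf e(x_j,y_j),\qquad \tilde{\mathbf s}^\circ=\sum_j\tilde b_j\mathbf e(x_j,y_j).
$$

The polynomial $P(\mathbf s^\circ,\tilde{\mathbf s}^\circ,x_1)$ has degree at most $\delta(K-1)<N$ in each $x_j$. By (11), with $b_j$ and $\tilde b_j$ multiplied by $\Omega(x_j)$, it vanishes under the substitution $y_j=x_j^N$. This substitution sends distinct monomials with all $x_j$-degrees below $N$ to distinct monomials. Hence $P(\mathbf s^\circ,\tilde{\mathbf s}^\circ,x_1)=0$ identically.

Some $P_m(\mathbf s^\circ,\tilde{\mathbf s}^\circ)$ is nonzero, since it is nonzero after the substitution. Thus $x_1$ is algebraic over the field $\mathbb C(\mathbf s^\circ,\tilde{\mathbf s}^\circ)$. By symmetry, so is every $x_j$.

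*Step 2: Passing to moments.* We have $(x\mathbf I-\boldsymbol\Lambda)\mathbf e=\Omega(x)(y\mathbf u_1-\mathbf u_2)$. Put $f_a=\mathbf c_a\mathbf e$. Then (9) gives

$$
\mathbf c_a\boldsymbol\Lambda^m\mathbf e(x,y)=x^mf_a(x,y),\qquad 0\le m<n_a. \tag{12}
$$

The $e_k$ are independent, as evaluation at $x=z_k$ shows, so $f_1\ne0$. If $n_2\ge1$, the beams are not DFT beams, and the direction of $\mathbf e(x,y)$ depends on $y$. By (12), so does $f_2/f_1$. In this case put $\rho_j=(f_2/f_1)(x_j,y_j)$. If $n_2=0$, put $\rho_j=y_j$.

Set $\beta_j=b_jf_1(x_j,y_j)$ and $\tilde\beta_j=\tilde b_jf_1(x_j,y_j)$. The $4L$ quantities $x_j,\rho_j,\beta_j,\tilde\beta_j$ are algebraically independent, and we use them as variables.

By (10) and $q<L$, we can choose $m_a\ge\max\{n_a,r\}$ with $m_1+m_2=L+2r-1$. Let $\mathbb F$ be the field generated over $\mathbb C$ by the entries of

$$
\sum_j\beta_j\boldsymbol\nu_j\quad\text{and}\quad\sum_j\tilde\beta_j\boldsymbol\nu_j,\qquad
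\boldsymbol\nu_j=\begin{bmatrix}\mathbf v_{m_1}(x_j)\\ \rho_j\mathbf v_{m_2}(x_j)\end{bmatrix}. \tag{13}
$$

By (12) and Lemma 2, $\mathbb F$ contains the entries of $\mathbf s^\circ$ and $\tilde{\mathbf s}^\circ$. Step 1 implies that $\mathbb F$ and $\mathbb F(x_1,\dots,x_L)$ have the same transcendence degree over $\mathbb C$.

*Step 3: The transcendence degree of $\mathbb F(x_1,\dots,x_L)$ is $4L$.* It suffices to find one point where the Jacobian of (13) with respect to $(\boldsymbol\rho,\boldsymbol\beta,\tilde{\boldsymbol\beta})$ has rank $3L$. Take $(\beta_j,\tilde\beta_j)=(1,0)$ for $j\le r$ and $(0,1)$ otherwise. The Jacobian splits into two diagonal blocks, with columns

$$
\boldsymbol\nu_1,\dots,\boldsymbol\nu_L\quad\text{and}\quad\begin{bmatrix}0\\ \mathbf v_{m_2}(x_j)\end{bmatrix},\ j\in J,
$$

where $J=\{1,\dots,r\}$ for one block and $J$ is its complement for the other.

We have $m_a\ge|J|$ and $m_1+m_2\ge L+|J|$. So the indices outside $J$ can be split into two sets of sizes at most $m_1-|J|$ and $m_2-|J|$. Take distinct $x_j$. Put $\rho_j=0$ on $J$ and on the first set. On the second set, divide $\boldsymbol\nu_j$ by $\rho_j$ and let $\rho_j\to\infty$. The limit consists of two Vandermonde blocks of full column rank. Both Jacobian blocks therefore have full column rank for generic $(\mathbf x,\boldsymbol\rho)$, and the total rank is $3L$.

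*Step 4: The transcendence degree of $\mathbb F$ is less than $4L$.* For even $L$, (13) has only $4L-2$ entries. For odd $L$ it has $4L$ entries, and we exhibit a relation among them, of the determinantal kind known for defective Segre–Veronese varieties [15]. Consider

$$
\mathbf M=\sum_{j=1}^L
\begin{bmatrix}\mathbf v_{m_1-r+1}(x_j)\\ \rho_j\mathbf v_{m_2-r+1}(x_j)\end{bmatrix}
\big[\beta_j\mathbf v_r(x_j)^T,\ \tilde\beta_j\mathbf v_r(x_j)^T\big].
$$

This matrix has size $(L+1)\times(L+1)$, and each of its entries is an entry of (13). Its rank is at most $L$, so $\det\mathbf M=0$. As a polynomial in the entries of (13), this determinant is nonzero. Indeed, the same sum with $L+1$ terms is a product of two square matrices that are generically invertible by (6).

Steps 3 and 4 contradict Step 2. ∎

The bound is attained for $L=1$ and two non-DFT beams by $s_1D_2(x)-s_2D_1(x)$, which has degree $N$.

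To express Theorem 2 in terms of algorithms, define an *algebraic procedure of size $T$* as a computation tree with input $\mathbf s$ and at most $T$ nodes. A node performs an arithmetic operation, a conjugation or a sign test, or selects a root of a nonzero polynomial of degree at most $T$ with previously computed coefficients. Arbitrary precomputed constants are allowed. This covers exact matrix inversion and eigenvalue and singular value computations. In particular, it covers the computation of the $x_j$ in [1] and in Theorem 1.

**Corollary 1.** *Fix $L$, $T$ and $2\le K<L+2\lceil L/2\rceil$. For all sufficiently large $N$ and almost every set of $K$ beams, no algebraic procedure of size $T$ outputs one of the $x_j$ on a set of channels of positive measure.*

*Proof.* Consider the pairs $(\mathbf s,x)$ for which $|x|=1$ and $x$ is a possible output on input $\mathbf s$. This set is defined by one of finitely many first-order formulas over $\mathbb R$, with the constants as parameters. Quantifier elimination [16] describes it by signs of finitely many polynomials, with degrees bounded in terms of $K$ and $T$ only.

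Each input has finitely many outputs. At each pair $(\mathbf s,x)$, one of the polynomials must therefore vanish without vanishing on the whole circle for that $\mathbf s$. Otherwise all nearby points of the circle would also be outputs.

If the procedure succeeds on a set of positive measure, one polynomial has this property on a set of positive measure. Substituting $\bar x=1/x$ and clearing denominators gives an AoA equation of degree bounded independently of $N$. This contradicts Theorem 2 for large $N$. ∎

## V. THE UNIQUENESS THRESHOLD

We now drop all restrictions on computation.

### A. Representation by a real curve

Let $\mathbf d(t)\in\mathbb R^K$ have entries

$$
d_k(t)=\frac{\sin(N\pi(\phi_k-t)/2)}{\sin(\pi(\phi_k-t)/2)}=e^{-i\pi(N-1)(\phi_k+t)/2}D_k(e^{i\pi t}).
$$

These are independent real-analytic functions. Put $\gamma_j=g_je^{-i\pi(N-1)\theta_j/2}$. Up to known phases, the samples are

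$$
\Phi(\boldsymbol\theta,\boldsymbol\gamma)=\sum_j\gamma_j\mathbf d(\theta_j),
$$

which we view as a map from $\mathbb R^{3L}$ to $\mathbb R^{2K}$. For non-DFT beams, $\mathbf d(t)$ never vanishes, because $D_k(x)=0$ forces $x^N=z_k^N$.

Both $\mathbf d$ and $\mathbf d'$ are rational in $\tan(\pi t/4)$ for $t\in[-1,1]$. In this coordinate, the sets considered below are semialgebraic. We use the following standard facts about semialgebraic sets and maps [16].

- A set of positive measure contains an open set.
- A family of nonempty sets indexed by an open set has a selection that is $C^1$ on a smaller open set.
- Maps do not increase dimension. If all nonempty fibers have dimension at most (at least) $m$, the domain has dimension at most (at least) $m$ plus that of the image.
- For nonempty $A$, $\dim(\overline A\setminus A)<\dim A$.

Part (b) of the next lemma is a form of the classical trisecant lemma [12], [13].

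**Lemma 3.**

*(a) Let $m\le n$ and $n+m\le K$. For almost every $(\theta_1,\dots,\theta_n)$, the vectors $\mathbf d(\theta_j)$ together with any $m$ of the $\mathbf d'(\theta_j)$ are independent.*

*(b) Let $1\le n\le K-2$. For almost every $(\theta_1,\dots,\theta_n)$, the span of the $\mathbf d(\theta_j)$ contains no nonzero $\mathbf d(t)$ with $t\notin\{\theta_1,\dots,\theta_n\}$.*

*(c) Let $K\ge L+r$. Suppose $\boldsymbol\theta$ satisfies (a) with $(n,m)=(L,r)$, that $r$ of the $\gamma_j$ are real and nonzero, and that the others are nonreal. Then the differential $d\Phi$ is injective. Consequently, $d\Phi$ is injective almost everywhere.*

*Proof.* (a) Add the points one at a time. Consider the real combinations of the $d_k$ that satisfy all vanishing conditions imposed so far. If this space is nonzero, evaluation at some new point is a nontrivial condition on it. If its dimension is at least two, it contains two independent analytic functions, whose Wronskian is not identically zero. Value and derivative at some new point are then independent conditions. So for each choice of $m$ derivatives, some maximal minor is a nonzero analytic function.

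(b) Suppose not. Then, on an open set where (a) holds with $m=\min\{n,2\}$, there are $C^1$ functions $t$ and $\lambda_j$ with $t\ne\theta_j$ for all $j$ and

$$
0\ne\mathbf d(t)=\sum_j\lambda_j\mathbf d(\theta_j).
$$

Differentiating with respect to $\theta_j$ shows that $\lambda_j\mathbf d'(\theta_j)$ is a multiple of $\mathbf d'(t)$ modulo the span of $\mathbf d(\theta_1),\dots,\mathbf d(\theta_n)$. By (a), only one $\lambda_j$ can be nonzero. Thus $\mathbf D(e^{i\pi t})$ is a nonzero multiple of some $\mathbf D(x_j)$.

Since $K\ge3$, some $\mathbf c\ne0$ annihilates $\mathbf u_1$ and $\mathbf u_2$. By (3), $\mathbf c\boldsymbol\Lambda\mathbf D(x)=x\,\mathbf c\mathbf D(x)$. Almost everywhere, all $\mathbf c\mathbf D(x_j)$ are nonzero, and this identity forces $e^{i\pi t}=x_j$. This is a contradiction.

(c) A kernel vector $(\dot{\boldsymbol\theta},\dot{\boldsymbol\gamma})$ satisfies

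$$
\sum_j\dot\gamma_j\mathbf d(\theta_j)+\sum_j\gamma_j\dot\theta_j\mathbf d'(\theta_j)=0.
$$

By (a), the imaginary part gives $\operatorname{Im}\dot{\boldsymbol\gamma}=0$, and $\dot\theta_j=0$ wherever $\gamma_j$ is nonreal. The real part then shows that all remaining components vanish. The last assertion follows by analyticity. ∎

### B. Classification of beam sets

**Theorem 3.** *Fix $N$, $L$ and $K$ distinct beams.*

*(i) If $K\ge N$ or the beams are DFT beams, almost every channel is identifiable if and only if $\min\{N,K\}\ge\lceil3L/2\rceil$.*

*(ii) Otherwise, almost every channel is identifiable if and only if $K\ge\max\{3,\lfloor3L/2\rfloor+1\}$.*

*When the condition fails, the AoAs themselves are ambiguous on a set of channels of positive measure.*

*Proof.* Reduce to $K\le N$ as before. Sufficiency in (i) is Theorem 1.

*Step 1: Failure for $2K<3L$.* If $K<L$, the $\mathbf d(\theta_j)$ span $\mathbb C^K$ for almost every $\boldsymbol\theta$, so all nearby AoAs can produce the same samples. If $K\ge L$, they are independent almost everywhere. The constant rank theorem gives a fiber of $\Phi$ of positive dimension through almost every channel. The angles must vary along this fiber, because they determine the gains. This completes (i).

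From now on, $K<N$ and the beams are not DFT beams.

*Step 2: A function that vanishes only at the AoAs.* Assume the condition in (ii). It gives $h:=K-L\ge2$ and $2h>L$. We claim that for almost every channel there is a complex row vector $\mathbf c$ such that $F(t)=\mathbf c\mathbf d(t)$ has exactly the real zeros $\theta_1,\dots,\theta_L$ modulo 2, and

$$
\operatorname{Re}\big(\gamma_jF'(\theta_j)\big)=0,\qquad 1\le j\le L. \tag{14}
$$

Fix $\boldsymbol\theta$ satisfying Lemma 3(a) for all admissible $m$, and Lemma 3(b). The rows $\mathbf c$ with all $F(\theta_j)=0$ form a space $W$ of real dimension $2h$. Let $B$ consist of the nonzero $\mathbf c\in W$ for which $F$ has an additional real zero. By Lemma 3(b), each additional zero $t$ imposes a nontrivial complex linear condition. Since $t$ is one real parameter, $\dim B\le2h-1$.

Let $I$ be the set of pairs $(\boldsymbol\gamma,\mathbf c)$ with $\mathbf c\in B$ that satisfy (14). Partition it according to $J=\{j:F'(\theta_j)=0\}$. For fixed $\mathbf c$, the admissible $\boldsymbol\gamma$ form a space of dimension $L+|J|$. The part with $J=\emptyset$ thus has dimension at most $2h-1+L$. For $J\ne\emptyset$, Lemma 3(a) forces $|J|<h$ and confines $\mathbf c$ to a space of dimension $2h-2|J|$. That part has dimension at most $2h+L-|J|$. Hence

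$$\dim I\le2h+L-1.$$

For every $\boldsymbol\gamma$, the solutions of (14) in $W$ form a real space of dimension at least $2h-L\ge1$. If all nonzero solutions lay in $B$ for a set of $\boldsymbol\gamma$ of positive measure, we would get $\dim I\ge2L+(2h-L)=2h+L$. This is impossible, and Fubini's theorem proves the claim.

*Step 3: Sufficiency in (ii).* Suppose the nonidentifiable channels have positive measure. On an open set there is then a $C^1$ map $\psi$ with $\Phi\circ\psi=\Phi$, such that $\psi(p)$ is never a reordering of $p$. Choose $p$ in this set where Step 2 applies and $d\Phi_p$ is injective.

By the chain rule, the image of $d\Phi_p$ lies in that of $d\Phi_{\psi(p)}$. The first has dimension $3L$, so they are equal. By $F(\theta_j)=0$ and (14), the functional $\mathbf y\mapsto\operatorname{Re}(\mathbf c\mathbf y)$ vanishes on this image.

For each angle $t$ of $\psi(p)$, the image contains $\mathbf d(t)$ and $i\mathbf d(t)$. Hence $F(t)=0$, and $t$ is an angle of $p$. Injectivity of $d\Phi_p$ implies that the $\mathbf d(\theta_j)$ are independent and all $\gamma_j\ne0$. Every angle of $p$ must therefore occur in $\psi(p)$ exactly once, with the same gain. This contradicts the choice of $\psi$.

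*Step 4: Necessity in (ii).* The cases not covered by Step 1 are $(L,K)=(1,2)$ and $(L,K)=(2r,3r)$. In both, $d_1$ has $N-1\ge K$ simple zeros modulo 2.

In the first case, $d_2$ is nonzero at these zeros. The ratio $d_1/d_2$ takes all sufficiently small values near each of them, which gives an interval of ambiguous AoAs.

In the second case, any combination of the $d_k$ that vanishes at all zeros of $d_1$ is a multiple of $d_1$, since the $D_k$ have degree $N-1$. The vectors $\mathbf d(t)$ at these zeros therefore span a hyperplane. Choose $K$ zeros so that the first $K-1$ vectors are independent.

For real $\mathbf c$ near $(1,0,\dots,0)$, these zeros continue to simple zeros $t_j(\mathbf c)$ of $\mathbf c\mathbf d(t)$, with gradients $-\mathbf d(t_j)/(\mathbf c\mathbf d'(t_j))$. Thus $\mathbf c\mapsto(t_j)_{j\in J}$ is a submersion wherever the $\mathbf d(t_j)$, $j\in J$, are independent. There, preimages of null sets are null.

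Apply this with $J=\{1,\dots,K-1\}$. By Lemma 3(b), for almost every such $\mathbf c$, the vector $\mathbf d(t_K)$ lies in the span of no $K-2$ of the others. So on some open set of $\mathbf c$, any $K-1$ of the $K$ vectors are independent.

Partition the indices into $J_1,J_2,J_3$, each of size $r$. Using the submersion property again, choose $\mathbf c$ in that open set so that the angles indexed by $J_1\cup J_3$, and those indexed by $J_2\cup J_3$, satisfy Lemma 3(a) with $(n,m)=(L,r)$. All $K$ vectors are annihilated by $\mathbf c$, so

$$
\sum_{j=1}^K\lambda_j\mathbf d(t_j)=0
$$

with every $\lambda_j$ real and nonzero.

Define one channel with gains $\lambda_j$ on $J_1$ and $\lambda_j+i$ on $J_3$. Define another with gains $-\lambda_j$ on $J_2$ and $i$ on $J_3$. They have equal samples and different AoA sets. By Lemma 3(c) and $3L=2K$, the map $\Phi$ is a local diffeomorphism at both. Every channel near the first therefore has the same samples as a channel near the second. ∎

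Uniqueness also gives a local error bound under noise.

**Corollary 2.** *Assume the applicable condition of Theorem 3. For almost every channel $p$ there are $\kappa,\varepsilon_0>0$ such that any channel whose samples are within $\varepsilon\le\varepsilon_0$ of those of $p$ is, after reordering, within $\kappa\varepsilon$ of $p$.*

*Proof.* Take $\boldsymbol\theta\in[-1,1]^L$ and use the bounded coordinate $\boldsymbol\gamma/(1+\|\boldsymbol\gamma\|)$. The graph $\Gamma$ of $\Phi$ has dimension $3L$. The projection $Y$ of $\overline\Gamma\setminus\Gamma$ to the sample space therefore has smaller dimension. Since $d\Phi$ is injective almost everywhere, $\Phi^{-1}(Y)$ is null.

Take an identifiable $p$ with angles in $(-1,1)$, with $d\Phi_p$ injective and $\Phi(p)\notin Y$. If $\Phi(p_n)\to\Phi(p)$, the gains of $p_n$ are bounded, since otherwise $\Phi(p)\in Y$. Every limit point of $p_n$ is then a reordering of $p$. Near $p$, injectivity of $d\Phi_p$ gives the linear bound. ∎

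The constants depend on the channel, the beams and $N$. We claim no uniform noise guarantee.

## VI. AOA ESTIMATION ALGORITHM

Theorem 1 gives the following algorithm.

---

**AoA Estimation by a Beam Pencil**

**Inputs:** $L$, $N$, the beams $z_k$ and the samples $s_k$.

**Constraint:** $q\ge L$, after conversion to $N$ DFT samples if $K\ge N$.

**Outputs:** Estimates $\hat\theta_j,\hat g_j$, $1\le j\le L$.

**Procedure:**

1. Precompute an $L\times K$ matrix $\mathbf C$ of rank $L$ with $\mathbf C\mathbf Z=0$.
2. Form $\tilde{\mathbf s}$ and the matrices $\mathbf H_0,\mathbf H_1$ in (7).
3. Compute the eigenvalues $\hat x_j$ of $\mathbf H_0^{-1}\mathbf H_1$, and set $\hat\theta_j=\arg(\hat x_j)/\pi$.
4. Solve (1) for the gains by least squares.

---

For $K=O(L)$, the AoAs cost $O(L^3)$ arithmetic operations and one $L\times L$ eigenvalue problem. When the noiseless $\mathbf H_0$ is invertible, so is $\mathbf E$, and the eigenvalues are distinct. A sufficiently small sample error $\mathbf w$ then changes the estimates by $O(\|\mathbf w\|)$, again with a constant depending on the channel, the beams and $N$.

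The questions of Section II-B have the following answers.

1. If $N\ge\lceil3L/2\rceil$, any $L+2\lceil L/2\rceil$ beams suffice.
2. For typical beams, no algebraic procedure of size independent of $N$ can use fewer. Special beam sets can, and the criterion is $q\ge L$.
3. Theorem 3 lists all beam sets for which almost every channel is identifiable.

## VII. NUMERICAL ILLUSTRATION

The table compares the proved beam counts for large $N$. We report no simulations.

| $L$ | 1 | 2 | 3 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|---|---|
| Arbitrary beams, [1] | 3 | 6 | 9 | 12 | 15 | 24 | 48 |
| Arbitrary beams, pencil (Theorem 1) | 3 | 4 | 7 | 8 | 11 | 16 | 32 |
| Arbitrary beams, uniqueness (Theorem 3) | 3 | 4 | 5 | 7 | 8 | 13 | 25 |
| DFT beams, [1] | 2 | 4 | 6 | 8 | 10 | 16 | 32 |
| DFT beams, pencil and uniqueness | 2 | 3 | 5 | 6 | 8 | 12 | 24 |

For an exact example, take $N=6$, $L=2$ and the four non-DFT beams $\mathbf z=(1,i,-1,-i)$. Let $\boldsymbol\theta=(0,1/2)$ and $\mathbf g=(1,1)$. Then $\mathbf s=(7-i,\,7+i,\,1+i,\,1-i)^T$. Taking the rows of $\mathbf C$ to be $(1,0,-1,0)$ and $(0,1,0,-1)$ gives

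$$
\mathbf H_0=\begin{bmatrix}6-2i&8\\6+2i&8i\end{bmatrix},\qquad
\mathbf H_1=\begin{bmatrix}8&6+2i\\8i&-6+2i\end{bmatrix}.
$$

Thus $\det(x\mathbf H_0-\mathbf H_1)=32(i-1)(x-1)(x-i)$, which returns both AoAs. The guarantee in [1] requires six arbitrary beams for two paths.

## VIII. CONCLUSIONS AND FUTURE WORK

For noiseless recovery of almost every channel, the $3L$ arbitrary beams of [1] can be reduced to $2L$ for even $L$ and $2L+1$ for odd $L$, with only $\lceil3L/2\rceil$ antennas. For typical beams, this count is optimal among algebraic procedures of size independent of $N$. Uniqueness persists down to about $3L/2$ beams, with the exact boundary given by Theorem 3.

Two questions remain open. Theorem 2 does not exclude an algorithm that works between these thresholds in time polynomial in $N$ and $L$. It also remains to choose the beams and the matrix $\mathbf C$ so as to minimize the effect of noise.
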